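# Excitation or Reversed Inhibition: Sharp Limits of Differential Covariance in Passive Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

To leading order, differential covariance gives the same signal for an excitatory synapse and for an inhibitory synapse running the other way (Lin et al., 2017). We determine how much of this ambiguity can be removed. We study fully observed linear passive networks with equal leaks, equal independent noises and no reciprocally connected pairs. Longer loops are allowed. At weak coupling, two wirings produce the same differential covariances exactly when they are related by two explicit graphical moves. All other pairs separate by fifth order in the synaptic strength $g$ if one wiring is acyclic, and by order $\max(5,n-1)$ for general wirings on $n$ neurons. Examples attain both bounds. In these examples, a test that uses only the sample differential covariance needs recording time of order $g^{-10}$ or $g^{-2(n-1)}$ to decide whether one synapse is excitatory. The presence of that synapse is detectable on the scale $g^{-2}$.

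## 1 Introduction

Lin et al. (2017) proposed estimating neural connectivity from the covariance between voltages and their time derivatives. For weakly coupled passive networks without loops, their Theorem 6 and Corollary 1 relate the sign of this differential covariance to the direction of a synapse. They also pointed out that their methods cannot separate an excitatory synapse $i\to j$ from an inhibitory synapse $j\to i$.

Later work recovers the connection matrix by using the ordinary covariance as well (Chen et al., 2022; Casti et al., 2023). This has a cost. Adding an independent, stationary, time-reversible signal to the recording, such as noise on a shared reference, changes the ordinary covariance but leaves the differential covariance intact. We therefore ask what the differential covariance determines on its own.

The closest results concern the ordinary covariance of the same kind of process (Varando and Hansen, 2020; Dettling et al., 2023). Améndola et al. (2025) proved that two acyclic graphs give the same covariance model exactly when they are related by "super-covered" edge flips, and that subgraphs on four vertices decide this. Their theorem parallels that of Chickering (1995) for Bayesian networks. We borrow their strategy of passing to induced subgraphs, and our move B below plays the role of their flip. Van Seeventer and Salehkaleybar (2026) studied when the covariance fixes the sign of an edge in a known graph.

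Here we classify the ambiguities of differential covariance, including those in networks with loops. We also find the largest order at which a resolvable ambiguity can first be resolved, and convert that order into a lower bound on recording time. With loops, no bounded order and no bounded subnetwork size suffices.

Section 2 sets up the model, section 3 states the results, and section 4 discusses their scope. The proofs are in the appendices.

## 2 Methods

### 2.1 Passive neuron model

In units where the leak rate and the noise level are one, the voltages of $n$ neurons obey

$$dV=(W-I)V\,dt+dB. \tag{1}$$

Here $B$ is a standard Brownian motion and $W_{ij}$ is the signed weight of the synapse $j\to i$. We call $W$ *stable* if its eigenvalues have real part below one. We then take $V$ to be stationary, with covariance $\Sigma$.

A *wiring* $D$ is a directed graph with no self-connections and no pair $i\rightleftarrows j$. Its *skeleton* is the underlying undirected graph, and $D[J]$ is its restriction to a set $J$ of neurons. A matrix $W$ *fits* $D$ if $W_{ij}=0$ unless $j\to i$ in $D$.

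### 2.2 Differential covariance

As the time step tends to zero, the central-difference covariance of Lin et al. tends to $\Delta_C=\frac12(W\Sigma-\Sigma W^T)$. We use the skew-symmetric matrix $Y=Y(W)=2\Delta_C$.

The map $X\mapsto 2X-WX-XW^T$ is invertible for stable $W$, sends $\Sigma$ to $I$, and commutes with $X\mapsto WX-XW^T$. Hence $Y$ is the unique solution of

$$2Y=W-W^T+WY+YW^T. \tag{2}$$

Equivalently, with $N=I+Y$, the matrix $(I-W)N$ is symmetric. Note that $N$ is invertible because $Y$ is skew-symmetric.

### 2.3 Quantifying ambiguity

Fix a wiring $D$, and let $y$ be a small skew-symmetric matrix supported on its skeleton. Require $Y_{ij}=y_{ij}$ on the edges. Equation 2 then has one unknown for each pair of neurons: a weight if the pair is adjacent, and an entry of $Y$ otherwise. At the origin the Jacobian is diagonal and invertible. There is thus a unique small solution $W_D(y)$, $Y_D(y)$, analytic in $y$. Every small $W$ fitting $D$ arises in this way.

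Let $D$ and $D'$ have the same skeleton. An edge is *disputed* if they orient it differently. Since $Y_D(y)$ and $Y_{D'}(y)$ agree on all edges, only the false connections can separate them.

The *contact order* $\kappa(D,D')$ is the lowest degree occurring in the Taylor series of $Y_D-Y_{D'}$. The wirings are *equivalent* if $\kappa=\infty$. Taking $y$ supported inside $J$ shows that

$$\kappa(D,D')\le\kappa(D[J],D'[J]). \tag{3}$$

## 3 Results

### 3.1 Two moves are invisible to differential covariance

Call a set $K$ of neurons a *head* if the other neurons split into possibly empty sets $C$ and $R$ such that:

- every neuron of $K$ projects to every neuron of $C$;
- no edge joins $K$ to $R$;
- no arrow goes from $C$ to $R$.

**Move A.** If $K$ is a head and $D[K]$ has no directed path of length two, reverse all arrows inside $K$.

**Move B.** Suppose a head splits as $K=P\sqcup S$, where $S$ is a clique and every neuron of $P$ projects to every neuron of $S$. Reorient the edges inside $S$ arbitrarily. The set $P$ may be empty.

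Each move can be undone by a move of the same kind.

### 3.2 There are no other ambiguities

**Theorem 1.** *Let $D$ and $D'$ be wirings on $n$ neurons with the same skeleton.*

1. *They are equivalent if and only if a sequence of moves takes $D$ to $D'$.*
2. *If they are not equivalent, then $\kappa\le\max(5,n-1)$. If in addition one of them is acyclic, then $\kappa\le5$.*
3. *If they are equivalent and both acyclic, then for every $W$ fitting $D$, however large, some $W'$ fitting $D'$ has $Y(W')=Y(W)$.*

The next statement needs neither weak coupling nor a known skeleton.

**Corollary 1.** *For Lebesgue-almost every stable $W$ fitting $D$, the following holds. Suppose a stable $W'$ has $Y(W')=Y(W)$ and fits a wiring $D'$ with no more arrows than $D$. Then $D'$ has the same skeleton as $D$ and is equivalent to it. If no move changes $D$, then $W'=W$.*

### 3.3 Both bounds are attained

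**Theorem 2.**

1. *Take the arrows $c\to s$, $s\to a$, $s\to b$, together with $a\to b$ in $D$ and $b\to a$ in $D'$. These acyclic wirings have $\kappa=5$.*
2. *For $n\ge5$, put $m=n-4$. Give neurons $a,b$ level $0$, neuron $t_r$ level $r$ for $1\le r\le m$, and neurons $u,v$ level $m+1$. Take the arrows $a\to t_1\to\dots\to t_m\to u$. Join every other pair of different levels by an arrow from the higher level to the lower. Add $a\to b$ in $D$ and $b\to a$ in $D'$. Then $\kappa=n-1$, although the restrictions of $D$ and $D'$ to every proper subset of the neurons are equivalent.*

Adding isolated neurons to the first example shows that both bounds in Theorem 1 are sharp for every $n\ge4$.

### 3.4 A lower bound on recording time

For a recording of length $T$, the continuous-time sample version of $Y$ is

$$\hat Y=\frac1T\int_0^T(dV\,V^T-V\,dV^T).$$

**Theorem 3.** *Fix wirings $D,D'$ with the same skeleton and $\kappa<\infty$. Fix $y$, nonzero on every edge, at which the degree-$\kappa$ part of $Y_D-Y_{D'}$ is nonzero. Consider testing $W_D(gy)$ against $W_{D'}(gy)$ from $\hat Y$ alone, as $g\to0$ and $T\to\infty$. The smallest possible sum of the two error probabilities tends to $1$ if $Tg^{2\kappa}\to0$, and to $0$ if $Tg^{2\kappa}\to\infty$.*

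Almost every $y$ meets these conditions. All synapses in both networks have size of order $g$, and each disputed synapse is excitatory in one network and inhibitory in the other. Its presence can be detected from $\hat Y$ once $Tg^2\to\infty$. For the examples of Theorem 2, deciding its type takes time of order $g^{-10}$ and $g^{-2(n-1)}$, respectively.

## 4 Discussion

### 4.1 Applicability

Many wirings are changed by no move.

If $D$ is strongly connected, its only nonempty head is the whole network. No move then changes it unless the skeleton is complete.

If the skeleton is connected and triangle-free, a head containing an edge is again the whole network. One directed path of length two then rules out both moves. This covers the benchmark pattern $i\to i+3,\ i+4$ of Lin et al., without its latent inputs. With generic weights on that pattern, differential covariance determines every weight, sign and direction among networks that are at least as sparse.

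### 4.2 Caveats and future directions

The sparsity condition in Corollary 1 cannot be dropped, since move B reorients a complete skeleton freely. Reciprocal pairs also need separate treatment, since every stable symmetric $W$ has $Y=0$. We do not treat hidden neurons, delays or unequal leaks.

Theorem 3 concerns differential covariance alone. It does not cover the partial differential covariance of Lin et al., which also uses $\Sigma$. An uncontaminated sample covariance separates the two networks once $Tg^2\to\infty$, because $\Sigma=\frac12I+\frac14(W+W^T)+O(g^2)$. The theorem therefore measures what is lost by discarding $\Sigma$.

## Appendix A Derivations

We write $O(k)$ for terms of degree at least $k$ in $y$. Put $e_{ab}=1$ if $b\to a$, and $\nu_{ab}=1$ if $a,b$ are distinct and nonadjacent. Both are zero otherwise. The $(a,b)$ entry of equation 2 is

$$2Y_{ab}=W_{ab}-W_{ba}+\sum_w(W_{aw}Y_{wb}+Y_{aw}W_{bw}). \tag{4}$$

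### A.1 Three-neuron networks

On an induced path $i-k-j$, call $k$ a *fork* if both arrows leave it, a *collider* if both enter it, and a *relay* otherwise. On these three neurons, equation 4 gives $Y_{ij}=0$ for a fork or collider. For the relay $j\to k\to i$ it gives

$$Y_{ij}=\frac{y_{ik}y_{kj}}{1+y_{kj}^2}.$$

A chain thus produces a false connection of second order. Theorem 4 of Lin et al. states a third-order bound for every unconnected pair, so it must be restricted to pairs with no relay between them. The general expansion is as follows.

**Lemma 1.** *Let $q_{ab}=\sum_w(e_{aw}-e_{bw})y_{aw}y_{wb}$. Then $W_{ab}=2e_{ab}(y_{ab}-q_{ab})+O(3)$. For nonadjacent $i,j$,*

$$Y_{ij}=q_{ij}+\sum_{k,l}\gamma_{iklj}\,y_{ik}y_{kl}y_{lj}+O(4),$$

*where*

$$\gamma_{iklj}=(e_{jk}+\nu_{jk}e_{ik})(e_{kl}-e_{jl})-(e_{il}+\nu_{il}e_{jl})(e_{ik}-e_{lk}).$$

**Proof.** In degree one, equation 4 gives $W_{ab}=2e_{ab}y_{ab}$. The sum in that equation therefore has quadratic part $2q_{ab}$, which gives the quadratic parts of $W$ and $Y$. Substituting again, the cubic part of $Y_{ij}$ is

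$$\sum_w\big[(e_{jw}+\nu_{jw}e_{iw})y_{iw}q_{wj}-(e_{iw}+\nu_{iw}e_{jw})q_{iw}y_{wj}\big].$$

Expanding $q$ gives the formula. ∎

Distinct paths from $i$ to $j$ give distinct monomials, so these coefficients can be compared one at a time.

### A.2 Four-neuron networks

A *paw* is a triangle $a,b,s$ with a fourth neuron $c$ adjacent only to its *hub* $s$. A *diamond* consists of four neurons $i,j,k,l$ with only the edge $ij$ missing. In a diamond, the words fork, collider and relay refer to the paths $i-k-j$ and $i-l-j$.

**Lemma 2.** *Suppose $\kappa(D,D')>5$.*

*(a) On an induced three-neuron path, either neither edge is disputed or both are. In the latter case, the middle neuron is a fork in one wiring and a collider in the other.*

*(b) In an induced paw, only $ab$ can be disputed. If it is, then $a,b,c$ all project to $s$.*

*(c) If an induced diamond has a disputed edge, one of two things happens. Either $k,l$ are both forks in both wirings, or in each wiring they are two colliders or a fork projecting to a collider.*

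**Proof.** By equation 3, we may restrict to the neurons concerned.

*(a)* The coefficient $e_{ik}-e_{jk}$ in $q_{ij}$ is $1$ or $-1$ for the two relays, and $0$ for a fork or collider.

*(b)* Lemma 1 gives

$$\gamma_{absc}=e_{ab}(e_{bs}-e_{as}-e_{cs})+e_{as}e_{sb},$$

and $\gamma_{basc}$ is obtained by exchanging $a$ and $b$.

If an edge at $s$ is disputed, (a) shows that $s$ is a sink in one wiring and a source in the other. The two coefficients are then $(0,0)$ in the first and $(-e_{ab},-e_{ba})\ne(0,0)$ in the second. This is impossible.

If only $ab$ is disputed, agreement of both coefficients forces $e_{cs}=0$ and $e_{as}=e_{bs}$. So either $s$ is a sink, or we have the first example of Theorem 2. We show that this example has $\kappa=5$.

Put $p=y_{sc}$. In the wiring with $a\to b$, equation 4 gives $W_{sc}=2p$ and

$$\begin{aligned}
2Y_{ac}&=pW_{as}, & 2y_{as}&=W_{as}+2pY_{ac},\\
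2Y_{bc}&=pW_{bs}+W_{ba}Y_{ac},\qquad & 2y_{bs}&=W_{bs}+W_{ba}y_{as}+2pY_{bc}.
\end{aligned}$$

Eliminating $W_{as}$ and $W_{bs}$ yields

$$Y_{ac}=\frac{p\,y_{as}}{1+p^2},\qquad Y_{bc}=\frac{p\,y_{bs}}{1+p^2}-\frac{p^3y_{as}W_{ba}}{2(1+p^2)^2}. \tag{5}$$

The other wiring is obtained by exchanging $a$ and $b$. Since $W_{ba}=2y_{ba}+O(2)$, the two first differ in degree five.

*(c)* Put $t=e_{kl}$. Lemma 1 gives the following table, in which a relay $k$ is labelled so that $j\to k\to i$.

| $k$ | $l$ | $(\gamma_{iklj},\gamma_{ilkj})$ |
|---|---|---|
| collider | collider | $(0,0)$ |
| fork | collider | $(t,t)$ |
| collider | fork | $(1-t,1-t)$ |
| fork | fork | $(-1,-1)$ |
| relay | collider | $(0,t)$ |
| relay | fork | $(-t,0)$ |
| relay | relay, same direction | $(-t,t-1)$ |
| relay | relay, opposite direction | $(0,1)$ |

By (a), every relay is the same in both wirings. Apart from the cases allowed in (c), only three pairs of distinct wirings have equal coefficients. We separate each by degree five.

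*First pair.* One wiring has $k\to i,j$, then $i,j\to l$, and $l\to k$. The other exchanges $k$ and $l$. Put

$$d=y_{ik}y_{lj}-y_{il}y_{kj},\qquad \sigma=y_{ki}y_{il}+y_{kj}y_{jl}.$$

In the first wiring, entries $(i,k)$, $(j,k)$ and $(i,j)$ of equation 4 give $2Y_{ij}=dW_{kl}$. By Lemma 1, $Y_{ij}=d(y_{kl}+\sigma)+O(5)$. In the second wiring, $Y_{ij}=d(y_{kl}-\sigma)+O(5)$. They differ in degree four.

*Second pair.* Both wirings have $j\to k\to i$ and $k\to l$, while $l$ is a collider in one and a fork in the other. Take $y_{kj}=y_{il}=0$ and $y_{ik}=y_{lk}=y_{jl}=\varepsilon$. With the collider, $2Y_{ij}=W_{ik}y_{kj}=0$.

With the fork, equation 4 gives successively $W_{jl}=2\varepsilon$, $W_{kj}=2\varepsilon^2$ and $W_{lk}=2\varepsilon+2\varepsilon^3$. Its remaining entries are

$$2Y_{ij}=-\varepsilon W_{il},\qquad 2\varepsilon=W_{ik}+\varepsilon W_{il}+2\varepsilon^2Y_{ij},\qquad W_{il}=\varepsilon W_{ik}-2\varepsilon^2-2\varepsilon^4.$$

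Hence $Y_{ij}=\varepsilon^5/(1+\varepsilon^2-\varepsilon^4)$.

*Third pair.* Both wirings contain the cycle $j\to k\to i\to l\to j$, and they differ in $t$. Take $y_{il}=0$ and $y_{ik}=y_{kj}=y_{jl}=y_{kl}=\varepsilon$. Then $2Y_{ij}=\varepsilon W_{ik}$ and $2\varepsilon=W_{ik}+Y_{ij}W_{kj}$. Lemma 1 gives $W_{kj}=2\varepsilon-2(1-t)\varepsilon^2+O(3)$, so

$$Y_{ij}=\frac{2\varepsilon^2}{2+\varepsilon W_{kj}}=\varepsilon^2-\varepsilon^4+(1-t)\varepsilon^5+O(6).$$

This depends on $t$ in degree five. ∎

### A.3 The moves preserve differential covariance

**Lemma 3.** *If a move takes $D$ to $D'$, the wirings are equivalent. If both are acyclic, every $W$ fitting $D$ has a partner $W'$ fitting $D'$ with $Y(W')=Y(W)$.*

**Proof.** Let $W$ be small, or arbitrary in the acyclic case. No arrow enters $K$ or $R$ from outside, so $Y_{KK}=Y(W_{KK})$ and $Y_{KR}=0$. We first find a stable $W'_{KK}$ that fits $D'[K]$ and gives the same $Y_{KK}$.

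For move A, $W_{KK}^2=0$. Substitution in equation 2 shows that $Y_{KK}=\frac12(W_{KK}-W_{KK}^T)$. Thus $W'_{KK}=-W_{KK}^T$ works.

For move B, keep the rows indexed by $P$. The entries of equation 2 on $K$ with an index in $S$ form a square linear system for the new weights into $S$. Its matrix is invertible at $Y=0$, so for small $W$ it has a small solution.

If $D'[S]$ is acyclic, this system can be solved for any $Y$. Take the neurons $k\in S$ in topological order, and let $J$ consist of $P$ and the earlier neurons of $S$. The equations for row $k$ are

$$W'_{kJ}(I+Y_{JJ})=2Y_{kJ}-Y_{kJ}(W'_{JJ})^T,$$

and $I+Y_{JJ}$ is invertible.

We now extend $W'_{KK}$ to the whole network. The matrix $(W_{KK}-W'_{KK})N_{KK}$ is symmetric, and hence so is

$$M=N_{KK}^{-T}(W_{KK}-W'_{KK}).$$

Pad $M$ with zeros and set $W'=W-N^TM$. This has the chosen block on $K$. Since $N_{KR}=0$, the only other block that changes is $C\times K$, where all synapses are allowed. So $W'$ fits $D'$. It is stable because it is block triangular with stable diagonal blocks.

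Finally, $(I-W')N=(I-W)N+N^TMN$ is symmetric, so $Y(W')=Y(W)$. As $W\to0$ we have $W'\to0$, which gives $Y_D=Y_{D'}$. ∎

### A.4 Long loops

Let $a,b,t_1,\dots,t_m$ be a clique, and write $t_0=a$ and $t_{-1}=b$. Assign levels $h(a)=h(b)=0$ and $h(t_r)=r$. A *ladder* has the arrows $t_0\to t_1\to\dots\to t_m$, has no arrow that raises the level by more than one, and is completed at level $m+1$ in one of two ways.

- *Type I* has $m\ge1$ and two more neurons $u,v$. They are adjacent to all neurons except each other, and $t_m\to u$.
- *Type II* has $m\ge2$ and one more neuron $c$. It is adjacent only to $t_m$, and $t_m\to c$.

The *converse* of a wiring has every arrow reversed.

**Lemma 4.** *Let $D,D'$ be wirings on $n$ neurons that differ only on $ab$. If they or their converses are ladders of type I, then $\kappa=n-1$. If their converses are ladders of type II, then $\kappa\le n-1$.*

**Proof.** Write $W,Y$ and $W',Y'$ for the two solutions at $y$, and put $E=W-W'$. Subtracting the two copies of equation 2 gives

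$$EN-(EN)^T=2(Y-Y')+O(\kappa+1).$$

The error term is zero if $\kappa=\infty$.

If $D,D'$ are ladders, put $F=E$ and $Z=Y$. If their converses are ladders, multiply the last equation by $N^{-T}$ on the left and $N^{-1}$ on the right, and put $F=E^T$ and $Z=N^{-1}-I$. In both cases $Z=\pm y+O(2)$ and

$$F_{xz}-F_{zx}+\sum_w(F_{xw}Z_{wz}-F_{zw}Z_{wx})=\pm2(Y-Y')_{xz}+O(\kappa+1). \tag{6}$$

Moreover, $F_{xz}=0$ unless $z\to x$ in one of the two ladders. The linear part of $F$ consists only of $F_{ab}=F_{ba}=\pm2y_{ab}$.

*Orders of the rows.* We claim that every row of level at least $r$ is $O(\min(r,\kappa)+1)$. This holds for $r=0$.

Suppose $h(x)\ge r\ge1$ and $z\to x$ in the ladders. Then $h(z)\ge r-1$, $F_{zx}=0$ and $(Y-Y')_{xz}=0$. Equation 6 and the induction hypothesis for rows $x$ and $z$ give the claim for $F_{xz}$.

For type I, the only missing edge is $uv$. Entry $(u,v)$ of equation 6 then shows that $\kappa\ge m+3=n-1$. For type II, we may assume $\kappa\ge m+2=n-1$. In either case, row $x$ is $O(h(x)+1)$.

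*Leading terms.* Let $\rho_x$ be the degree-$(h(x)+1)$ part of row $x$. For $h(x)\ge1$, equation 6 gives

$$\rho_x(z)=\pm\sum_w\rho_z(w)y_{wx}$$

if $z\to x$ in the ladders and $h(z)=h(x)-1$. All other entries of $\rho_x$ vanish.

Now take $y$ to be nonzero on exactly the following edges:

- $ab$, and $t_{r-2}t_r$ for $1\le r\le m$;
- $t_{m-1}u$ and $t_mv$ for type I, or $t_mc$ for type II.

By induction on $r$, for $0\le r\le m$ the only nonzero entry of $\rho_{t_r}$ is

$$\rho_{t_r}(t_{r-1})=\pm2y_{ab}\prod_{s=1}^r y_{t_{s-2}t_s}.$$

For type I, we get $\rho_v=0$, while $\rho_u$ has one nonzero entry, in column $t_m$. The left side of equation 6 at $(u,v)$ has degree-$(m+3)$ part $\pm\rho_u(t_m)y_{t_mv}\ne0$. Hence $\kappa=m+3$.

For type II, use entry $(c,t_{m-1})$. Row $c$ contributes $O(m+3)$. Row $t_{m-1}$ is $O(m)$ and vanishes in columns $t_m$ and $c$. For every other column $w$,

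$$Z_{wc}=y_{wt_m}y_{t_mc}-q_{wc}+O(3).$$

In $D$, which is the converse of a ladder, both $t_{m-2}$ and $c$ project to $t_m$. Thus $q_{t_{m-2}c}=0$. The degree-$(m+2)$ part of the left side is therefore

$$\pm\rho_{t_{m-1}}(t_{m-2})\,y_{t_{m-2}t_m}y_{t_mc}\ne0,$$

and $\kappa\le m+2$. ∎

### A.5 High contact order forces a move

Lemma 2(a) propagates disputes along induced paths, as in the theory of transitive orientations (Gallai, 1967). We distinguish whether any such propagation occurs.

**Lemma 5.** *Suppose $\kappa>5$ and a disputed edge lies on an induced three-neuron path. Then a move A on $D$ or on $D'$ reverses a nonempty set of edges, all of them disputed.*

**Proof.** Take a maximal set $K$ containing this path on which the skeleton is connected and triangle-free and all edges are disputed. By Lemma 2(a), $D[K]$ has no directed path of length two. After exchanging $D$ and $D'$ if necessary, $D[K]$ contains a fork. We show that $K$ is a head of $D$.

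Let $v\notin K$ have a neighbor in $K$. Suppose no two of its neighbors in $K$ were adjacent. Then Lemma 2(a) would make all edges from $v$ to $K$ disputed, contradicting maximality. So $v$ is adjacent to both ends of some edge $ab$ in $K$.

Let $bc$ be another edge in $K$. Then $v$ is adjacent to $c$, since otherwise $\{a,b,c,v\}$ would be a paw with a disputed edge at its hub. By connectedness, $v$ is adjacent to all of $K$.

Now take any arrow $a\to b$ of $D[K]$. If $a$ has another child $c$ in $K$, then $\{a,b,c,v\}$ is a diamond in which $a$ changes from a fork to a collider. Lemma 2(c) gives $a,b\to v$ in $D$.

Otherwise, $b$ is the only neighbor of $a$ in $K$. Choose a target $c\ne b$ of some fork in $D[K]$. It is adjacent to neither $a$ nor $b$, so $\{a,b,c,v\}$ is a paw with hub $v$. Lemma 2(b) again gives $a,b\to v$.

Thus every outside neighbor $v$ of $K$ receives from all of $K$. If $v$ is adjacent to a neuron $c\notin K$ with no neighbor in $K$, Lemma 2(b) gives $c\to v$. So $K$ is a head. ∎

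**Lemma 6.** *Suppose $\kappa>5$, and either $D'$ is acyclic or $\kappa>n-1$. Suppose there are disputed edges, but none lies on an induced three-neuron path. Then there is a set $S$ containing a disputed edge such that replacing $D[S]$ by $D'[S]$ is a move B.*

**Proof.** The two ends of any disputed edge $ab$ have the same closed neighborhood $Q$. Call a neuron of $Q$ a *twin* if its closed neighborhood is also $Q$. Lemma 2 gives two facts, valid in both wirings.

(i) If $x\in Q$ has a neighbor $c\notin Q$, then $a,b,c\to x$.

(ii) If $x,v\in Q$ are nonadjacent, then either $x,v\to a,b$ or $a,b\to x,v$.

For (ii), the edges from $a,b$ to $x,v$ lie on induced paths and are not disputed. Since $ab$ is disputed, Lemma 2(c) leaves only two forks or two colliders.

Each non-twin in $Q$ is therefore a *parent* of both $a$ and $b$, or a *child* of both. Let $U$ contain the arrows of both wirings. By (i), no arrow of $U$ leaves $Q$.

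A *return path* is a directed path in $U$ that runs from $\{a,b\}$ to a non-twin parent, or from a non-twin child to $\{a,b\}$. Such a path stays in $Q$ and has length at least two.

*Step 1: there is no return path.* Otherwise, choose a shortest one over all disputed edges. Label it $t_0=a,t_1,\dots,t_\ell=x$, starting at the disputed edge. For a path of the second kind, read the rest of this step in the converse wirings, except that (i) always refers to the original ones.

Give $b$ level $0$ and $t_r$ level $r$. By minimality, no arrow among these neurons raises the level by more than one. Also, no interior neuron is a non-twin parent, and only $t_1$ can be a non-twin child. In that event, (ii) makes $t_1$ adjacent to every non-twin parent. Hence $a,b,t_1,\dots,t_\ell$ is a clique.

Suppose $x$ has a nonneighbor $v\in Q$. By (ii), $v$ is a non-twin parent, so it is adjacent to $a,b,t_1,\dots,t_{\ell-1}$. Give it level $\ell$. Minimality forbids arrows into $v$ from levels below $\ell-1$. We obtain the pattern of a type I ladder, with $m=\ell-1$ and $u=x$.

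If there is no such $v$, then $x$ has a neighbor $c\notin Q$. By (i), the path is of the second kind and $c\to x$ in the original wirings. No interior neuron is adjacent to $c$, since by (i) it would start a shorter return path. We obtain the pattern of a type II ladder in the converse wirings, with $m=\ell$.

It remains to check that $ab$ is the only disputed edge among the selected neurons. Every edge at $x$, $v$ or $c$ lies on an induced path and is undisputed.

Any other edge besides $ab$ joins some $t_r$, with $1\le r<\ell$, to a neuron $z$ of lower level. At least one of its ends is a twin. If it were disputed, both ends would have closed neighborhood $Q$, and $x$ would be a non-twin for this edge too. Since $h(z)\le\ell-2$, we have $x\to z$, so $x$ would be a parent. Then $t_r,\dots,t_\ell$ would be a shorter return path, a contradiction.

Lemma 4 and equation 3 now give $\kappa\le n-1$. Also, the return path and the arrow $x\to a$ form a directed cycle in both wirings. These conclusions contradict the hypothesis.

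*Step 2: constructing the move.* Fix a disputed edge $ab$, and let $S$ be the strongly connected component of $U$ containing it. Then $S\subseteq Q$, and by step 1 it consists of twins. In particular, it is a clique.

Each neuron of $Q\setminus S$ is adjacent to all of $S$. It cannot both send to and receive from $S$ in $U$. So $Q\setminus S=P\sqcup C$, where $P$ projects to all of $S$ and $C$ receives from all of $S$.

By (ii), every neuron of $P$ is adjacent to every neuron of $C$. These arrows point from $P$ to $C$, since an arrow from $C$ to $P$ would enlarge $S$. By (i), $P$ has no neighbors outside $Q$, and no arrow from $C$ leaves $Q$. Thus $P\sqcup S$ is a head to which move B applies. ∎

### A.6 Proofs of the identifiability results

**Proof of Theorem 1.** Moves preserve equivalence by Lemma 3.

Conversely, suppose that $\kappa>\max(5,n-1)$, or that $\kappa>5$ and $D'$ is acyclic. If $D\ne D'$, Lemma 5 or Lemma 6 supplies a move that reduces the number of disputed edges. By Lemma 3, it leaves $\kappa$ unchanged. Move A preserves acyclicity and move B is applied only to $D$, so the hypothesis persists. Induction connects $D$ to $D'$ by moves. This proves parts 1 and 2.

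If both wirings are acyclic, replacing $D[S]$ by $D'[S]$ also preserves acyclicity. All intermediate wirings are then acyclic, and Lemma 3 gives part 3. ∎

**Proof of Corollary 1.** We use a rank argument of the kind used by Dettling et al. (2023). Fix $D'$ with $k$ arrows, where $k$ is at most the number in $D$. Given $Y(W)$, equation 2 is a linear system for the $k$ weights of $W'$. If it is solvable, all minors of order $k+1$ of its augmented matrix vanish. These minors are rational in $W$, so if they vanish on a set of positive measure, they vanish identically.

In that case, the system has a solution $W'=O(\|W\|)$ for every small $W$ fitting $D$, because its coefficient matrix has full column rank near zero. This solution satisfies

$$W'-W'^T=W-W^T+O(\|W\|^2).$$

Taking $W$ with a single nonzero weight shows that every edge of $D$ is an edge of $D'$. The skeletons therefore coincide, and $Y_D=Y_{D'}$. There are finitely many $D'$, so the first assertion follows.

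If no move changes $D$, Theorem 1 gives $D'=D$. The coefficient matrix has full column rank near zero, and hence for almost every $W$. Thus $W'=W$. ∎

**Proof of Theorem 2.** Part 1 follows from equation 5. The wirings in part 2 are ladders of type I, so $\kappa=n-1$ by Lemma 4.

Deleting $a$ or $b$ makes them identical. Deleting $u$ or $v$ leaves a clique, to which move B applies. After deleting $t_r$, every neuron above level $r$ projects to every neuron below it. Move B then applies with $S=\{a,b,t_1,\dots,t_{r-1}\}$. Equation 3 covers all smaller subsets. ∎

## Appendix B Recording time

We use the following result of Nourdin and Poly (2013, Theorem 5.2). Suppose the coordinates of a sequence of random vectors lie in Wiener chaoses of fixed positive order, and their covariance matrices converge to a nonsingular matrix. If the vectors converge in law to the centered Gaussian with that covariance, then they also converge in total variation.

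**Proof of Theorem 3.** Under either hypothesis, put $\hat\Sigma=T^{-1}\int_0^TVV^Tdt$. Equation 1 gives

$$\sqrt T(\hat Y-Y)=\frac1{\sqrt T}\int_0^T(dB\,V^T-V\,dB^T)+\sqrt T\big[W(\hat\Sigma-\Sigma)-(\hat\Sigma-\Sigma)W^T\big]. \tag{7}$$

For $\|W\|\le\frac12$, the lagged covariances decay exponentially, uniformly in $W$. The Gaussian fourth-moment formula then gives $\mathbb E\|\hat\Sigma-\Sigma\|^2=O(1/T)$. Hence the second term of equation 7 is $O(g)$ in $L^2$.

The entries of the first term are terminal values of continuous martingales. The bracket of entries $(i,j)$ and $(k,l)$ is

$$\delta_{ik}\hat\Sigma_{jl}+\delta_{jl}\hat\Sigma_{ik}-\delta_{il}\hat\Sigma_{jk}-\delta_{jk}\hat\Sigma_{il}.$$

Since $\hat\Sigma\to I/2$ in $L^2$, this tends to $\delta_{ik}\delta_{jl}$ for $i<j$ and $k<l$. By the martingale central limit theorem, the entries of $\sqrt T(\hat Y-Y)$ above the diagonal converge in law to a standard Gaussian vector. Their covariance matrix converges to the identity as well. They lie in the second Wiener chaos of the two-sided Brownian motion $B$, so the convergence holds in total variation.

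The two means of $\sqrt T\,\hat Y$ differ by $\sqrt T\,(Y_D(gy)-Y_{D'}(gy))$, whose norm has exact order $\sqrt T g^\kappa$. If this tends to zero, so does the total variation distance between the two laws of $\hat Y$. The smallest sum of error probabilities then tends to one. If it tends to infinity, choosing the nearer mean has vanishing error by Chebyshev's inequality. ∎
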